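\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\DReg}{\textnormal{D-Regret}_T}
\newcommand{\Cascade}{\textnormal{\textsf{Cascade}}}

\title{Adaptivity without a Meta-Algorithm:\\ A Short Proof of Problem-dependent Dynamic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic regret of online convex optimization with smooth losses. Zhao, Zhang, Zhang and Zhou showed that one gradient per round suffices for a bound of order $\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)}$, where $P_T$ and $F_T$ are the path length and the total loss of the comparators, and $V_T$ is the gradient variation. Their proof, and its recent simplification by Yu and Zhao, need optimistic gradient descent, optimistic Hedge, a data-dependent learning rate, and a correction term. We prove the same guarantee, under the same assumptions, from the first of these alone. Our algorithm is a chain of optimistic gradient descent learners with fixed step sizes, each of which starts by copying its predecessor. The analysis is one recursion, unrolled from two different starting points. It is self-contained, has explicit constants, and hides no $\log\log T$ factor.
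\end{abstract}

\section{Introduction}

In online convex optimization, a learner picks a point $x_t$ from a convex set $\X\subseteq\R^d$ in each round $t\in[T]$, and then pays $f_t(x_t)$ for a convex loss $f_t$ that it could not see in advance. When the environment drifts, a fixed decision is a weak benchmark. One therefore measures the \emph{dynamic regret}~\citep{Zinkevich03} against an arbitrary sequence $u_1,\dots,u_T\in\X$, and allows the bound to grow with the \emph{path length} of that sequence:
\[
\DReg=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t),
\qquad
P_T=\sum_{t=2}^T\norm{u_t-u_{t-1}}.
\]
The minimax rate is $\Theta(\sqrt{T(1+P_T)})$~\citep{Ader}. For smooth losses it can be refined in terms of the gradient variation and the comparator loss,
\[
V_T=\sum_{t=2}^T\sup_{x\in\X}\norm{\nabla f_t(x)-\nabla f_{t-1}(x)}^2,
\qquad
F_T=\sum_{t=1}^T f_t(u_t).
\]
The main result of \citet[Theorems 4 and 6]{Swordpp} is that a learner who observes only $\nabla f_t(x_t)$ in round $t$ can guarantee, against all comparator sequences at once,
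\begin{equation}\label{eq:goal}
\DReg\le\bigO\Big(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)}\Big).
\end{equation}

A proof of~\eqref{eq:goal} has to overcome two obstacles. First, the right step size depends on the unknown $P_T$. Second, the observed gradients change when the learner moves, even if the losses do not, so the movement $\sum_t\norm{x_t-x_{t-1}}^2$ must be controlled. The algorithm \textsf{Sword++} of \citet{Swordpp} meets the first obstacle with a meta-algorithm and the second with correction terms. To our knowledge, the simplest proof so far is that of \citet{YuZhao26}. They introduce a cleaner correction, and for the first obstacle they invoke the ensemble theorem of \citet[Theorem 9]{Swordpp}. We ask whether either device is needed.

\paragraph{Our results.}
We prove~\eqref{eq:goal} with neither of them (Theorems~\ref{thm:variation} and~\ref{thm:small-loss}). As in \citet{YuZhao26}, the simpler proof comes with a different algorithm, which we call \Cascade; we make no new claim about the iterates of \textsf{Sword++}. The assumptions and the feedback are those of \citet{Swordpp}, and the only parameters are $G$, $D$, $L$ and $T$. The bounds depend on $G$, $D$ and $L$ as theirs do, up to numerical constants. Table~\ref{tab:compare} compares the three proofs.

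\begin{table}[t]
\centering\small
\caption{Ingredients of the complete proofs of the one-gradient gradient-variation bound, counting the results that each proof invokes.}
\label{tab:compare}
\vspace{2mm}
\begin{tabular}{lcccc}
\toprule
 & Optimistic & Optimistic & Data-dependent & Correction\\
 & gradient descent & Hedge & learning rate & term\\
\midrule
\citet{Swordpp} & yes & yes & yes & in the meta loss\\
\citet{YuZhao26} & yes & yes & yes & in the gradient\\
This paper & yes & no & no & none\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Technical contributions.}
The proof rests on two observations.
\begin{itemize}
\item Gradient descent on the cone over $\X$ can learn a decision and a mixing weight together. The apex of the cone means ``copy the previous learner'', and a base point means ``play $u$''. A learner that starts at the apex pays no $1/\eta$ term against it. Along a chain with halving step sizes, the cost of combining learners is therefore a geometric series.
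\item The movement need not be cancelled at the right step size. It is enough to bound it at the \emph{largest} step size, where the negative terms of all learners are available. There, either the regret is negative or the movement is small.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:variation} and~\ref{sec:small-loss} give the algorithm and its guarantees, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:projection} describes an optional variant with cheaper projections.

\section{Related Work}\label{sec:related}

\subsection{Static Regret}
For smooth losses and a fixed comparator, small-loss bounds are due to \citet{Srebro10} and gradient-variation bounds to \citet{Chiang12}. We use the self-bounding inequality of the former and the two-step update of the latter, in the optimistic form of \citet{Rakhlin13}.

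\subsection{Dynamic Regret}
\citet{Ader} reach the minimax rate by running Hedge over gradient descent learners on a geometric grid of step sizes, all sharing one gradient. We keep the grid and the shared gradient. \citet{Sword} obtain~\eqref{eq:goal} with $\bigO(\log T)$ gradients per round, and \citet{Swordpp} with one.

Two later techniques turn optimistic regret bounds into gradient-variation bounds. The first uses the Bregman divergence that linearization discards~\citep{Yan24,ZhaoJacobsen26}, and requires smoothness beyond $\X$. The second adds $L(x_t-x_{t-1})$ to the gradient~\citep{YuZhao26}. For dynamic regret, both presuppose an optimistic algorithm that already adapts to $P_T$. Our argument builds such an algorithm and bounds its movement by the same recursion.

\subsection{More Discussions}
Several of our ingredients have precedents. Combining two experts at almost no cost against a designated one goes back to \citet{EvenDar08}; see also \citet{Sani14}. The construction closest to ours is that of \citet{Cutkosky20}, who combines learners for dynamic regret without an experts algorithm. Chains of learners at different scales also appear in \citet{Daniely19} and \citet{ZhangCutkosky22}. In the latter, as here, each learner rescales its input and adds a vector. \citet[Section 2.2]{Swordpp} point to the lack of negative terms as an obstacle to gradient-variation bounds in Cutkosky's framework.

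In learning in games, nonnegative regret is used to bound the movement of optimistic learners~\citep{Anagnostides22}, and \citet{Farina22} lift the domain to a cone to make the regret nonnegative. We use the same lift for another purpose, namely to pass on the previous learner's decision. Our contribution is to assemble these ideas into recursion~\eqref{eq:recursion}, and to show that it removes both obstacles.

\section{Problem Setup and Algorithmic Framework}\label{sec:setup}

\subsection{Problem Setup}
The set $\X$ is closed and convex, and each $f_t$ is differentiable and is convex on $\X$. After playing $x_t$, the learner observes only $g_t=\nabla f_t(x_t)$. We put $g_0=0$. Vector norms are Euclidean, matrix norms are operator norms, and $\Pi$ denotes Euclidean projection. We write
\[
Q_T=D^2+2DP_T,\qquad
A_T=\sum_{t=1}^T\norm{g_t-g_{t-1}}^2,\qquad
S_T=\sum_{t=2}^T\norm{x_t-x_{t-1}}^2,
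\]
where $D$ is the diameter bound of Assumption~\ref{as:domain} below.

\subsection{Optimistic Online Gradient Descent}
Our only tool is the standard bound for optimistic gradient descent with a fixed step size. Versions of it appear in \citet{Chiang12} and \citet{Swordpp}, and we prove it in Section~\ref{sec:proof-ogd}.

\begin{lemma}\label{lem:ogd}
Let $\K$ be a closed convex set that contains $0$ and has diameter at most $\Delta$. Given $\eta>0$ and arbitrary vectors $\ell_t,m_t$, let $\hat w_1=0$ and
\[
w_t=\Pi_\K[\hat w_t-\eta m_t],\qquad \hat w_{t+1}=\Pi_\K[\hat w_t-\eta\ell_t].
\]
Then, for all $c_1,\dots,c_T\in\K$,
\[
\sum_{t=1}^T\inner{\ell_t}{w_t-c_t}\le
\frac{\norm{c_1}^2+2\Delta\sum_{t=2}^T\norm{c_t-c_{t-1}}}{2\eta}
+\eta\sum_{t=1}^T\norm{\ell_t-m_t}^2
-\frac1{4\eta}\sum_{t=2}^T\norm{w_t-w_{t-1}}^2 .
\]
\end{lemma}

\subsection{Assumptions}
We adopt the four assumptions of \citet{Swordpp}, with constants $G,D,L>0$.

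\begin{assumption}\label{as:gradient}
$\norm{\nabla f_t(x)}\le G$ for every $x\in\X$ and every $t$.
\end{assumption}
\begin{assumption}\label{as:domain}
$0\in\X$, and $\X$ has diameter at most $D$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Each $\nabla f_t$ is $L$-Lipschitz on $\R^d$.
\end{assumption}
\begin{assumption}\label{as:nonneg}
Each $f_t$ is nonnegative on $\R^d$.
\end{assumption}

The gradient-variation bound does not use Assumption~\ref{as:nonneg}, and uses Assumption~\ref{as:smooth} only on $\X$.

\section{Gradient-Variation Dynamic Regret}\label{sec:variation}

\subsection{A Gentle Start}
Suppose a learner is handed a suggestion $z\in\X$ and plays $(1-q)z+qv$, where it chooses $q\in[0,1]$ and $v\in\X$. The decision is not affine in $(q,v)$, but it is affine in $(qv,q)$. Accordingly, define
\[
\K=\{(qv,qD): q\in[0,1],\ v\in\X\}\subseteq\R^{d+1},
\qquad
B(z)=\begin{bmatrix}I_d&-z/D\end{bmatrix}\in\R^{d\times(d+1)} .
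\]
For $w=(qv,qD)\in\K$ and $z\in\X$,
\begin{equation}\label{eq:mix}
z+B(z)w=(1-q)z+qv\in\X .
\end{equation}
In particular, the apex $w=0$ plays $z$, and the base point $w=(u,D)$ plays $u$, whatever $z$ is.

The set $\K$ is the convex hull of $\{0\}\cup(\X\times\{D\})$, so it is compact and convex. Since all points of $\X$ have norm at most $D$,
\begin{equation}\label{eq:sizes}
\operatorname{diam}\K\le\sqrt2D,
\qquad
\norm{B(z)}=\sqrt{1+\norm z^2/D^2}\le\sqrt2 .
\end{equation}
The gradient of $w\mapsto\inner{g}{z+B(z)w}$ is $B(z)^\top g$, so the learner can run the update of Lemma~\ref{lem:ogd} on $\K$.

\subsection{One-Gradient Feedback: Cascade}
Algorithm~\ref{alg:cascade} stacks $N$ such learners, which we call \emph{layers}, from the largest step size to the smallest. Each layer takes the output of the previous one as its suggestion. The parameters are
\begin{equation}\label{eq:steps}
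\eta_i=\frac{2^{-i}}{8L},
\qquad
N=\min\Big\{i\ge1:\ \eta_i\le\frac{D}{4G\sqrt T}\Big\}=\bigO(\log T).
\end{equation}

\begin{algorithm}[ht]
\caption{\Cascade}\label{alg:cascade}
\begin{algorithmic}[1]
\STATE Set $g_0=0$, and $\hat w_{1,i}=0$ for all $i\in[N]$
\FOR{$t=1$ \textbf{to} $T$}
\STATE $x_{t,0}=0$
\FOR{$i=1$ \textbf{to} $N$}
\STATE $B_{t,i}=B(x_{t,i-1})$, \quad $w_{t,i}=\Pi_\K[\hat w_{t,i}-\eta_iB_{t,i}^\top g_{t-1}]$, \quad $x_{t,i}=x_{t,i-1}+B_{t,i}w_{t,i}$
\ENDFOR
\STATE Play $x_t=x_{t,N}$ and observe $g_t=\nabla f_t(x_t)$
\STATE $\hat w_{t+1,i}=\Pi_\K[\hat w_{t,i}-\eta_iB_{t,i}^\top g_t]$ for all $i\in[N]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By~\eqref{eq:mix}, every $x_{t,i}$ lies in $\X$. The algorithm satisfies two regret bounds, neither of which needs smoothness.

\begin{lemma}\label{lem:cascade}
Under Assumptions~\ref{as:gradient} and~\ref{as:domain}, for all $u_1,\dots,u_T\in\X$, \Cascade\ satisfies
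\begin{align}
\DReg&\le\max\big\{32LQ_T,\ 8\sqrt{Q_TA_T}\big\},\label{eq:tuned}\\
\DReg&\le16LQ_T+\frac{A_T}{4L}-LS_T.\label{eq:stable}
\end{align}
\end{lemma}

Together they give the gradient-variation bound.

\begin{theorem}\label{thm:variation}
Under Assumptions~\ref{as:gradient}--\ref{as:smooth}, for all $u_1,\dots,u_T\in\X$, \Cascade\ satisfies
\[
\DReg\le8\sqrt{Q_T\,(2G^2+4V_T+64L^2Q_T)}
=\bigO\Big(\sqrt{(1+P_T+V_T)(1+P_T)}\Big).
\]
\end{theorem}

\begin{remark}[why no correction is needed]
Bound~\eqref{eq:tuned} comes from the layer $k$ whose step size suits the comparators. That argument sees no negative terms from the faster layers $i<k$, although they too move the decision. Bound~\eqref{eq:stable} comes from the first layer and sees the negative terms of every layer. It is a poor regret bound, being linear in $A_T$, but it bounds $S_T$ whenever the regret is nonnegative. This is the only case that matters.
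\end{remark}

\begin{remark}[projections]
Projecting $(y,s)$ onto $\K$ amounts to minimizing the convex function $q\mapsto\operatorname{dist}(y,q\X)^2+(qD-s)^2$ over $[0,1]$. Each evaluation takes one projection onto $\X$ and no gradient query. The variant in Appendix~\ref{app:projection} avoids this search and uses $2N$ projections onto $\X$ per round, as \textsf{Sword++} does.
\end{remark}

\section{Implication to Small-Loss Dynamic Regret}\label{sec:small-loss}

As in \citet{Swordpp}, a bound in terms of $A_T$ also gives a small-loss bound for the same algorithm.

\begin{theorem}\label{thm:small-loss}
Under Assumptions~\ref{as:gradient}--\ref{as:nonneg}, for all $u_1,\dots,u_T\in\X$, \Cascade\ satisfies
\[
\DReg\le\max\big\{32\sqrt{LQ_TF_T},\ 1024LQ_T\big\}
=\bigO\Big(\sqrt{(1+P_T+F_T)(1+P_T)}\Big).
\]
Consequently, it satisfies~\eqref{eq:goal}.
\end{theorem}

\section{Proofs}\label{sec:proofs}

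\subsection{Proof of Lemma~\ref{lem:ogd}}\label{sec:proof-ogd}
\begin{proof}
If $b$ is the projection of $a-h$ onto a closed convex set that contains $c$, then $\inner{a-h-b}{c-b}\le0$. Equivalently,
\begin{equation}\label{eq:three-point}
2\inner{h}{b-c}\le\norm{a-c}^2-\norm{b-c}^2-\norm{a-b}^2 .
\end{equation}
Applying this to the two updates, and using that projections are nonexpansive for the third line, we get
\begin{align*}
2\eta\inner{\ell_t}{\hat w_{t+1}-c_t}&\le\norm{\hat w_t-c_t}^2-\norm{\hat w_{t+1}-c_t}^2-\norm{\hat w_t-\hat w_{t+1}}^2,\\
2\eta\inner{m_t}{w_t-\hat w_{t+1}}&\le\norm{\hat w_t-\hat w_{t+1}}^2-\norm{w_t-\hat w_{t+1}}^2-\norm{\hat w_t-w_t}^2,\\
2\eta\inner{\ell_t-m_t}{w_t-\hat w_{t+1}}&\le2\eta^2\norm{\ell_t-m_t}^2 .
\end{align*}
The left-hand sides add up to $2\eta\inner{\ell_t}{w_t-c_t}$. Sum over $t$. The claim follows from $\hat w_1=0$ and the following two inequalities, valid for $t\ge2$:
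\begin{align*}
\norm{\hat w_t-c_t}^2-\norm{\hat w_t-c_{t-1}}^2&\le2\Delta\norm{c_t-c_{t-1}},\\
\norm{\hat w_t-w_t}^2+\norm{w_{t-1}-\hat w_t}^2&\ge\tfrac12\norm{w_t-w_{t-1}}^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cascade}}\label{sec:proof-cascade}
\begin{proof}
Let $R_i=\sum_{t=1}^T\inner{g_t}{x_{t,i}-u_t}$ and $s_{t,i}=\norm{w_{t,i}-w_{t-1,i}}$. By convexity, $\DReg\le R_N$.

\medskip\noindent\textbf{The recursion.}
Apply Lemma~\ref{lem:ogd} to layer $i$, with $\ell_t=B_{t,i}^\top g_t$ and $m_t=B_{t,i}^\top g_{t-1}$. By~\eqref{eq:sizes}, we have $\sum_t\norm{\ell_t-m_t}^2\le2A_T$ and may take $\Delta=\sqrt2D$. We use two comparator sequences.
\begin{itemize}
\item For $c_t=0$, the left-hand side is $R_i-R_{i-1}$, and the first term on the right is zero.
\item For $c_t=(u_t,D)$, we have $B_{t,i}(w_{t,i}-c_t)=x_{t,i}-u_t$. The left-hand side is $R_i$, and the first term on the right is at most $(D^2+\sqrt2DP_T)/\eta_i\le Q_T/\eta_i$.
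\end{itemize}
Hence
\begin{equation}\label{eq:recursion}
R_i\le\min\Big\{R_{i-1},\frac{Q_T}{\eta_i}\Big\}+2\eta_iA_T-\frac1{4\eta_i}\sum_{t=2}^Ts_{t,i}^2 .
\end{equation}
Fix $k\in[N]$. Use the second entry of the minimum for $i=k$, and the first for $i>k$. Since $\sum_{i\ge k}\eta_i\le2\eta_k$,
\begin{equation}\label{eq:unrolled}
R_N\le\frac{Q_T}{\eta_k}+4\eta_kA_T-\sum_{t=2}^T\sum_{i=k}^N\frac{s_{t,i}^2}{4\eta_i}.
\end{equation}

\medskip\noindent\textbf{Starting from the best layer.}
Let $k$ be the smallest index with $4\eta_k^2A_T\le Q_T$. It exists, because $A_T\le4G^2T$ and~\eqref{eq:steps} give $4\eta_N^2A_T\le D^2$. By~\eqref{eq:unrolled}, $R_N\le2Q_T/\eta_k$. If $k=1$, this bound equals $32LQ_T$. If $k>1$, then $16\eta_k^2A_T=4\eta_{k-1}^2A_T>Q_T$, so the bound is at most $8\sqrt{Q_TA_T}$. This proves~\eqref{eq:tuned}.

\medskip\noindent\textbf{Starting from the first layer.}
Let $t\ge2$, and let $qD$ be the last coordinate of $w_{t,i}$, so that $q\in[0,1]$. Then
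\[
x_{t,i}-x_{t-1,i}=(1-q)(x_{t,i-1}-x_{t-1,i-1})+B_{t-1,i}(w_{t,i}-w_{t-1,i}),
\]
and therefore
\begin{equation}\label{eq:movement}
\norm{x_{t,i}-x_{t-1,i}}\le\norm{x_{t,i-1}-x_{t-1,i-1}}+\sqrt2\,s_{t,i}.
\end{equation}
Sum over $i$, recalling that $x_{t,0}=x_{t-1,0}=0$. The Cauchy--Schwarz inequality and $\sum_i\eta_i\le1/(8L)$ give
\[
\norm{x_t-x_{t-1}}^2\le2\Big(\sum_{i=1}^Ns_{t,i}\Big)^2\le\frac1L\sum_{i=1}^N\frac{s_{t,i}^2}{4\eta_i}.
\]
So for $k=1$ the double sum in~\eqref{eq:unrolled} is at least $LS_T$. As $\eta_1=1/(16L)$, this proves~\eqref{eq:stable}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variation}}
\begin{proof}
We may assume $\DReg\ge0$. Then~\eqref{eq:stable} gives $L^2S_T\le16L^2Q_T+A_T/4$. For $t\ge2$, add and subtract $\nabla f_{t-1}(x_t)$ in $g_t-g_{t-1}$. By smoothness,
\[
A_T\le G^2+2V_T+2L^2S_T\le G^2+2V_T+32L^2Q_T+\tfrac12A_T .
\]
Thus $A_T\le2G^2+4V_T+64L^2Q_T$, and both entries of the maximum in~\eqref{eq:tuned} are at most the claimed bound.
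\end{proof}

\subsection{Proof of Theorem~\ref{thm:small-loss}}
\begin{proof}
Write $r=\DReg$. Nonnegativity and smoothness give $0\le f_t(x_t-g_t/L)\le f_t(x_t)-\norm{g_t}^2/(2L)$. Hence
\[
A_T\le4\sum_{t=1}^T\norm{g_t}^2\le8L\sum_{t=1}^Tf_t(x_t)=8L(F_T+r).
\]
We may assume $r>32LQ_T$. Then~\eqref{eq:tuned} gives $r^2\le64Q_TA_T\le1024LQ_T\max\{F_T,r\}$, which implies the stated bound. Taking the smaller of this bound and that of Theorem~\ref{thm:variation} gives~\eqref{eq:goal}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The one-gradient guarantee of \citet{Swordpp} follows from the standard bound for fixed-step optimistic gradient descent, applied along a chain of learners on the cone over the domain. Unrolling the resulting recursion from the best layer adapts to the path length, and unrolling it from the first layer controls the movement. The argument concerns only the upper bound, and does not address whether the rate~\eqref{eq:goal} is optimal.

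\appendix
\section{A Version with Projections onto the Domain Only}\label{app:projection}

The proofs above do not depend on this appendix. Here we replace the Euclidean distance on $\K$ by a dilated one, in the manner of \citet{Hoda10}, so that each update needs a single projection onto $\X$.

The state of a layer is now a pair $w=(q,v)\in[0,1]\times\X$. Put
\[
\phi_z(w)=(1-q)z+qv,\qquad \rho(w,w')=q\norm{v-v'}^2+D^2(q-q')^2 .
\]
For $z\in\X$,
\begin{equation}\label{eq:phi}
\phi_z(w')-\phi_z(w)=(q'-q)(v'-z)+q(v'-v),
\quad\text{so}\quad
\norm{\phi_z(w')-\phi_z(w)}^2\le2\rho(w,w').
\end{equation}
For $\hat w=(\hat q,\hat v)$ and $h\in\R^d$, define $w^+=(q^+,v^+)=\operatorname{Step}_z(\hat w,h)$ by
\[
v^+=\Pi_\X[\hat v-h],\qquad
q^+=\Pi_{[0,1]}\Big[\hat q-\frac{2\inner{h}{v^+-z}+\norm{v^+-\hat v}^2}{2D^2}\Big].
\]
The term $\norm{v^+-\hat v}^2$, which resembles the correction in \textsf{Sword++}, comes from the change of distance.

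Fix any state $w=(q,v)$. Apply~\eqref{eq:three-point} to the two projections, multiply the results by $q$ and $D^2$ respectively, and add them. With the identity in~\eqref{eq:phi}, this gives
\begin{equation}\label{eq:three-point-rho}
2\inner{h}{\phi_z(w^+)-\phi_z(w)}\le\rho(w,\hat w)-\rho(w,w^+)-\rho(w^+,\hat w).
\end{equation}

Keep the parameters~\eqref{eq:steps}, and drop the index $i$ from the states of layer $i$. The layer starts at $\hat w_1=(0,0)$. In round $t$, with $z=x_{t,i-1}$, it sets
\[
w_t=\operatorname{Step}_z(\hat w_t,\eta_ig_{t-1}),\qquad
x_{t,i}=\phi_z(w_t),\qquad
\hat w_{t+1}=\operatorname{Step}_z(\hat w_t,\eta_ig_t).
\]
Let $c_t$ be any state. Apply~\eqref{eq:three-point-rho} to the first step with $w=\hat w_{t+1}$, and to the second with $w=c_t$. By Young's inequality and~\eqref{eq:phi}, we also have
\[
2\eta_i\inner{g_t-g_{t-1}}{\phi_z(w_t)-\phi_z(\hat w_{t+1})}\le4\eta_i^2\norm{g_t-g_{t-1}}^2+\tfrac12\rho(\hat w_{t+1},w_t).
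\]
The sum of these three inequalities is
\begin{align*}
2\eta_i\inner{g_t}{x_{t,i}-\phi_z(c_t)}\le{}&\rho(c_t,\hat w_t)-\rho(c_t,\hat w_{t+1})+4\eta_i^2\norm{g_t-g_{t-1}}^2\\
&-\rho(w_t,\hat w_t)-\tfrac12\rho(\hat w_{t+1},w_t).
\end{align*}
Summed over $t$, the first two terms on the right contribute at most $0$ for $c_t=(0,0)$, and at most $2D^2+2DP_T\le2Q_T$ for $c_t=(1,u_t)$.

Now define $s_{t,i}=\sqrt{\rho(w_t,\hat w_t)}+\sqrt{\rho(\hat w_t,w_{t-1})}$. By the Cauchy--Schwarz inequality,
\[
s_{t,i}^2\le3\big(\rho(w_t,\hat w_t)+\tfrac12\rho(\hat w_t,w_{t-1})\big).
\]
Hence~\eqref{eq:recursion} holds with $1/(6\eta_i)$ in place of $1/(4\eta_i)$. Inequality~\eqref{eq:movement} also holds, because $\phi_z(w)$ is $1$-Lipschitz in $z$, and~\eqref{eq:phi} applies to the pairs $(w_t,\hat w_t)$ and $(\hat w_t,w_{t-1})$.

The argument of Section~\ref{sec:proof-cascade} now gives~\eqref{eq:tuned} unchanged, and~\eqref{eq:stable} with $\frac23LS_T$ in place of $LS_T$. If the regret is nonnegative, then $L^2S_T\le24L^2Q_T+\frac38A_T$, so $A_T\le G^2+2V_T+48L^2Q_T+\frac34A_T$. This version therefore satisfies
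\[
\DReg\le8\sqrt{Q_T\,(4G^2+8V_T+192L^2Q_T)},
\]
and Theorem~\ref{thm:small-loss} holds for it with the same proof.

\end{document}
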